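# A Sharp Growth Threshold for Convergence Control by Gradient Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient discrepancies (Chazal et al., 2025) assess approximations to the minimiser of an entropy-regularised objective. A kernel gradient discrepancy (KGD) is known to characterise convergence for interaction energies with uniformly bounded variational gradient. We determine how much growth can be allowed. Suppose that the reference score is dissipative and of order $|x|^\beta$, and that the variational gradient at $Q$ is of order at most $|x|^s$ times the $p$th moment of $Q$. If $p+s<\beta$, a KGD characterises convergence for every loss with a continuous variational gradient and a unique stationary point. If $p>0$ and $p+s>\beta$, there is a smooth convex interaction energy for which every gradient discrepancy that detects convergence is vacuous: *every* probability distribution is a weak limit of distributions whose discrepancy tends to zero. For a Gaussian reference, Lipschitz features are already critical. In an explicit example, two particles drive the inverse multiquadric KGD to zero while escaping to infinity. That kernel also fails for a tanh mean field network, where a kernel controlling second moments succeeds. Finally, we prove convergence control for log-score predictively oriented posteriors in standard generalised linear models.

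*Keywords:* convergence control, mean field, metastability, Stein discrepancy

## 1 Introduction

Let $P$ minimise, over probability distributions on $\mathbb R^d$, the objective
$$\mathcal J(Q)=\mathcal L(Q)+\mathrm{KLD}(Q\,\|\,Q_0).$$
The loss $\mathcal L$ is nonlinear for mean field neural networks (Hu et al., 2021) and for predictively oriented (PrO) posteriors (McLatchie et al., 2025). The density of $P$ is then unavailable, even up to a constant. Chazal et al. (2025) proposed to assess an approximation $Q$ through a *gradient discrepancy* (GD), which is a dual norm of the variational gradient of $\mathcal J$ at $Q$. Their convergence theorem says that a kernel version tends to zero exactly when $Q$ converges to $P$. It requires $\mathcal L$ to be an interaction energy with
$$\sup_{Q,x}|\nabla_{\mathrm V}\mathcal L(Q)(x)|<\infty. \tag{1}$$
For a least-squares loss, (1) forces the features to be bounded. The theorem therefore omits the network in their experiments. It also omits PrO posteriors under the logarithmic score, as they point out.

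How far can (1) be relaxed? One might expect convexity to make it unnecessary. For a differentiable convex function on $\mathbb R^d$ with a unique minimiser, a vanishing gradient forces convergence. We show that this analogy fails, and we find the growth rate at which it starts to fail.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $m_p(Q)=\int\langle x\rangle^p\,dQ$. For $p,s\ge0$, a loss has *growth $(p,s)$* if, for some constant $A$,
$$|\nabla_{\mathrm V}\mathcal L(Q)(x)|\le A\,m_p(Q)\,\langle x\rangle^s\qquad\text{for all }Q\text{ and }x. \tag{2}$$
Condition (1) is growth $(0,0)$. A least-squares loss has growth $(p,s)$ if its features are $O(\langle x\rangle^p)$ and their gradients are $O(\langle x\rangle^s)$. The answer depends on how $p+s$ compares with the growth exponent $\beta$ of the reference score, which equals $1$ for a Gaussian.

The results are organised as follows, under the assumptions set out in Section 2.

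- Section 3 treats three concrete losses. For an explicit convex loss with target $\mathcal N(0,1)$, minimising KGD over a fixed number of particles can send them to infinity (Theorem 1). For the network of Chazal et al., a vanishing inverse multiquadric KGD is compatible with any continuous regression function, while another of their kernels is valid (Proposition 1). The logarithmic score is covered for a class that includes standard log-concave likelihoods (Proposition 2).
- Section 4 establishes the threshold. When $p+s<\beta$, KGD characterises convergence, without convexity or interaction energy form (Theorem 2). When $p>0$ and $p+s>\beta$, one convex loss makes every GD that detects convergence vacuous (Theorem 3). This is our main result. It allows any fixed class of $C^1$ test fields, including classes designed with knowledge of $P$. When $p>0$ and $p+s=\beta$, control holds for small $A$ and can fail for large $A$.

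Section 5 discusses earlier work and remaining questions. All proofs are in Appendix A.

## 2 Methods

Section 2.1 states the standing assumptions, and Section 2.2 recalls the discrepancies under study.

### 2.1 Set-Up and Notation

**Measures.** We write $|\cdot|$ for the Euclidean norm and $Q(f)=\int f\,dQ$. Let $\mathcal P_\alpha$ be the set of probability distributions with $m_\alpha(Q)<\infty$. A sequence *$\alpha$-converges* to $Q\in\mathcal P_\alpha$, written $Q_n\xrightarrow{\alpha}Q$, if the measures $\langle x\rangle^\alpha Q_n$ are eventually finite and converge weakly to $\langle x\rangle^\alpha Q$. This is weak convergence for $\alpha=0$ and Wasserstein-$\alpha$ convergence for $\alpha\ge1$.

**Assumption 1 (Reference).** $Q_0$ has a positive $C^1$ density $q_0$. For some $\beta,r_0,r_1>0$ and $r_2\ge0$, the score $b_0=\nabla\log q_0$ satisfies
$$|b_0(x)|\le r_0\langle x\rangle^\beta,\qquad -x\cdot b_0(x)\ge r_1|x|^{\beta+1}-r_2. \tag{3}$$

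This is the condition on the reference in Chazal et al. (2025, Theorem 3). Integration along rays gives $q_0(x)\le Ce^{-c|x|^{\beta+1}}$, so $Q_0$ has all moments.

**Assumption 2 (Loss).** For a given $p\ge0$:

1. $\mathcal L$ is finite on $\mathcal P_p$ and has there a first variation $\mathcal L'(Q)\in C^1(\mathbb R^d)$, whose gradient is denoted $\nabla_{\mathrm V}\mathcal L(Q)$.
2. If $Q_n\xrightarrow{p}Q$, then $\nabla_{\mathrm V}\mathcal L(Q_n)\to\nabla_{\mathrm V}\mathcal L(Q)$ locally uniformly.
3. There is exactly one stationary point $P\in\mathcal P_p$. Here $Q$ is *stationary* if it has a density proportional to $\rho_Q=q_0e^{-\mathcal L'(Q)}$.

All our examples are convex, so their stationary point minimises $\mathcal J$.

### 2.2 Gradient Discrepancies

Put
$$b_Q=b_0-\nabla_{\mathrm V}\mathcal L(Q),\qquad \mathcal T_Qv=b_Q\cdot v+\nabla\cdot v,\qquad D_Q(v)=Q(\mathcal T_Qv).$$

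**Definition 1 (Gradient discrepancy; Chazal et al., 2025).** Let $\mathcal V$ be a set of $C^1$ vector fields. For $Q\in\mathcal P_p$, $\mathrm{GD}_{\mathcal V}(Q)$ is the supremum of $|D_Q(v)|$ over those $v\in\mathcal V$ for which the negative part of $\mathcal T_Qv$ is $Q$-integrable. Outside $\mathcal P_p$ it is infinite. When $\mathcal V$ is the unit ball of the reproducing kernel Hilbert space (RKHS) of $K$, we write $\mathrm{KGD}_K$.

A *base kernel* is a positive-definite function $\ell\in C^2(\mathbb R^d)$ with a spectral density bounded away from zero on compact sets. Examples are the Gaussian and the inverse multiquadric (IMQ), $\ell(z)=(1+|z|^2)^{-1/2}$. The kernel recommended by Chazal et al., with their scale parameter set to one, is
$$K_\alpha(x,y)=\langle x\rangle^{\alpha-\beta}\left(\ell(x-y)+\frac{1+x\cdot y}{\langle x\rangle\langle y\rangle}\right)\langle y\rangle^{\alpha-\beta}\,I_d .$$
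We denote its discrepancy by $\mathrm{KGD}_\alpha$.

**Definition 2 (Detection, control and vacuity).** A discrepancy $\mathrm{GD}$ *detects* $\alpha$-convergence if $Q_n\xrightarrow{\alpha}P$ implies $\mathrm{GD}(Q_n)\to0$. It *controls* $\alpha$-convergence if the converse holds, and *characterises* it if both hold. It is *vacuous* if every probability distribution on $\mathbb R^d$ is the weak limit of a sequence with $\mathrm{GD}(Q_n)\to0$.

## 3 Illustrative Applications

Each of the following losses lies outside (1). Together they show both outcomes of the general theory in Section 4.

### 3.1 Optimising a Particle Set

KGD descent minimises KGD over the locations of $n$ equally weighted particles. Even successful global minimisation can give a wrong answer.

**Theorem 1 (Failure with finitely many particles).** *Let $d=1$, $Q_0=\mathcal N(0,1)$ and*
$$\mathcal L(Q)=\frac\lambda2\left(\int(x+\theta\sin\omega x)\,dQ(x)\right)^2,\qquad \lambda,\theta,\omega>0,\quad\lambda(\theta\omega-1)>1. \tag{4}$$
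*Then $P=\mathcal N(0,1)$. Let $K$ be a smooth kernel such that, for some $\nu$, we have $\partial_1^j\partial_2^jK(x,x)\le C_j\langle x\rangle^{2\nu}$ for all $j$.*

*There is $n_0$ such that, for each $n\ge n_0$, $\mathrm{KGD}_K$ tends to zero along a sequence of $n$-point empirical distributions all of whose points tend to $+\infty$. If $\nu<1/2$, one can take $n_0=2$.*

*This applies to $K(x,y)=\ell(x-y)$ with $\nu=0$, and to $K_\alpha$ with $\nu=\alpha-1$, for every smooth base kernel $\ell$. For these kernels and $n\ge n_0$, the infimum over $n$-point sets is not attained, and every minimising sequence is unbounded.*

Appendix A.4 gives the proof. The simplest instance is $\lambda=1$ with the feature $x+3\sin x$. Each $\rho_Q$ is then a Gaussian density multiplied by a bounded periodic factor. The Stein discrepancy for any one fixed $\rho_Q$ is thus well behaved, and the failure is caused by the dependence on $Q$.

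### 3.2 Mean Field Neural Networks

Example 2 of Chazal et al. has $x\in\mathbb R^4$, $Q_0=\mathcal N(0,\sigma^2I_4)$, covariates $z_i\in[0,1]$, and
$$\Phi(z,x)=x_3\tanh(x_1z+x_2)+x_4,\qquad f_Q(z)=\int\Phi(z,x)\,dQ(x),$$
$$\mathcal L(Q)=\frac\lambda2\sum_{i=1}^N\bigl(f_Q(z_i)-y_i\bigr)^2 .$$
They tune a sampler for this model with the IMQ kernel, and report $\mathrm{KGD}_2$ in an appendix. Only the second choice controls convergence.

**Proposition 1 (Kernel choice for the network).** *For every dataset and all $\lambda,\sigma>0$, Assumption 2 holds with $p=1$. Moreover:*

1. *Let $K(x,y)=\ell(x-y)I_4$ for a base kernel $\ell$. For every $f\in C[0,1]$ there is a sequence with $\mathrm{KGD}_K(Q_n)\to0$ and $f_{Q_n}\to f$ uniformly. This KGD does not control weak convergence.*
2. *$\mathrm{KGD}_2$ characterises $2$-convergence.*

Appendix A.5 gives the proof. In the first part, a vanishing fraction of neurons carries very large output weights. The kernel misses these neurons, but they change the residuals and hence the equilibrium of all the others. The second part uses the linearity of $\Phi$ in its output layer.

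### 3.3 The Logarithmic Score

Let $g_i(x)$ be the likelihood of the $i$th observation. The log-score PrO posterior has loss
$$\mathcal L(Q)=-\lambda\sum_{i=1}^N\log Q(g_i),\qquad\lambda>0.$$

**Proposition 2 (Convergence control for the logarithmic score).** *Let Assumption 1 hold. Suppose that each $g_i$ is positive, bounded and $C^1$, with $|\nabla g_i|\le C\langle x\rangle^\beta$ and $\sup_x x\cdot\nabla\log g_i(x)<\infty$. Then Assumption 2 holds with $p=0$, and $\mathrm{KGD}_\alpha$ characterises $\alpha$-convergence for every $0<\alpha\le\beta+1$.*

Appendix A.6 gives the proof. Every positive, bounded, log-concave $g_i$ satisfies the last condition, because $x\cdot\nabla\log g_i(x)\le\log g_i(x)-\log g_i(0)$. The result thus covers Gaussian linear regression with known variance, and logistic, probit and log-link Poisson regression.

## 4 Theoretical Guarantees and Their Limits

Section 4.1 extends convergence control up to the threshold. Section 4.2 shows that no choice of test fields extends it further. Section 4.3 identifies extra information that restores control.

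### 4.1 Control Below the Threshold

**Theorem 2 (Subcritical growth).** *Let Assumptions 1 and 2 hold, and let $\mathcal L$ satisfy (2) with $s<\beta$. Suppose that either $p+s<\beta$, or $p+s=\beta$ and $A<r_1$. Then $\mathrm{KGD}_\alpha$ characterises $\alpha$-convergence for every $\alpha\ge p$.*

Appendix A.2 gives the proof. The constant $r_1$ cannot be increased in general. Indeed, example (4) has $\beta=r_1=1$ and growth $(1,0)$, with
$$A=\lambda(1+\theta\omega)\sqrt{1+\theta^2}.$$
Taking $\theta$ small and $\theta\omega$ large brings $A$ arbitrarily close to $1$ while keeping $\lambda(\theta\omega-1)>1$.

### 4.2 Impossibility at and Above the Threshold

Control alone is easy to obtain, since a large enough test class makes GD infinite everywhere except at $P$. A useful discrepancy must also detect convergence, at least for some large $\alpha$. The next result shows that these two requirements conflict.

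**Theorem 3 (No test class succeeds).** *Let Assumption 1 hold, in any dimension, and let $p>0$ and $0\le s<\beta$. There is a smooth positive semi-definite kernel $w$ with the following properties. For every $\lambda>0$, the convex loss*
$$\mathcal L(Q)=\frac\lambda2\iint w(x,y)\,dQ(x)\,dQ(y)$$
*satisfies Assumption 2, has growth $(p,s)$, and has target $P=Q_0$. Moreover:*

1. *If $p+s>\beta$, every $\mathrm{GD}_{\mathcal V}$ that detects $\alpha$-convergence, for some $\alpha\ge0$, is vacuous.*
2. *If $p+s=\beta$ and $\lambda$ is sufficiently large, no $\mathrm{GD}_{\mathcal V}$ that detects $\alpha$-convergence, for some $\alpha\ge0$, controls weak convergence.*
3. *Whatever the value of $p+s$, $\mathrm{KGD}_\alpha$ is vacuous for $0\le\alpha<\min(p,s+1)$.*

Appendix A.3 gives the proof. In part 1, the sequence approaching a given distribution depends on neither $\mathcal V$ nor $\alpha$. Parts 1 and 2 apply to $\mathrm{KGD}_\alpha$ for all $\alpha\ge p$, and the sequence can then consist of empirical distributions. If $s=0$, each field $\nabla_{\mathrm V}\mathcal L(Q)$ is bounded, so only the uniformity in (1) is lost. Part 3 shows that the requirement $\alpha\ge p$ in Theorem 2 is needed for control whenever $p\le s+1$. For a Gaussian reference this covers every case of that theorem.

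The threshold reflects a balance of forces. A mass $\varepsilon$ at distance $R$ can exert on itself a force of order $\varepsilon R^{p+s}$, while the reference pulls it inward with a force of order $R^\beta$. When $p+s>\beta$, a vanishing mass can therefore hold itself in a remote potential well. In our construction it also creates a fine grid of deep wells in the bulk. The remaining mass can be divided among these wells in any proportions, at almost no cost in discrepancy.

The growth classes increase with $s$, so Theorems 2 and 3 give the following statement.

**Corollary 1 (The threshold).** *Let Assumption 1 hold, with $p>0$ and $s\ge0$. Then $p+s<\beta$ if and only if every loss of growth $(p,s)$ satisfying Assumption 2 admits a GD that characterises $\alpha$-convergence for some $\alpha$. The equivalence remains true when the losses are restricted to convex pair interaction energies.*

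### 4.3 Restoring Control

The sequences in Theorem 3 have diverging $p$th moments. When $\alpha\ge p$, ruling this out is enough.

**Proposition 3 (A moment check).** *Let Assumptions 1 and 2 and the bound (2) hold, with $s<\beta$ and any $p\ge0$. If $\alpha\ge p$ and $m_p(P)\le B<\infty$, then*
$$\mathrm{KGD}_\alpha(Q)+\max\{m_p(Q)-B,\,0\}$$
*characterises $\alpha$-convergence. If $\mathcal L\ge0$, $p<\beta+1$ and $P$ minimises $\mathcal J$, one may take $B=\mathcal L(Q_0)+\log\int e^{\langle x\rangle^p}dQ_0$.*

Appendix A.2 gives the proof. By Theorem 3, this check cannot in general be replaced by a better choice of test fields.

## 5 Discussion

Boundedness of the variational gradient can be weakened to $p+s<\beta$. Beyond this range, convexity does not make a gradient discrepancy reliable, and one needs further structure or a prior bound on a moment.

**Related Work.** The closest result is Theorem 3 of Chazal et al. (2025), which treats interaction energies of growth $(0,0)$. Liu et al. (2025) bound KGD along variational gradient descent for the logarithmic score, leaving aside the topology that KGD induces. We know of no earlier convergence control theorem for KGD that goes beyond (1).

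Our positive results use the kernel and the coercive test fields of Kanagawa et al. (2025), and the separation argument of Barp et al. (2024). Lemma 2 follows the compactness argument of Chazal et al. The additional step is to bound the $Q$-dependent part of the drift using the discrepancy itself.

For a fixed target, Gorham and Mackey (2017) showed that widely spread mass can defeat a rapidly decaying kernel. Kanagawa et al. (2025, Proposition 3.1) showed that slowly growing kernels fail to control higher moments. We use these ideas in Proposition 1 and in part 3 of Theorem 3, where nonlinearity turns an error in a moment into a wrong weak limit. Insensitivity to the weights of isolated modes is also known (Wenliang and Kanagawa, 2020). For a fixed dissipative target it does not prevent asymptotic control, because the barriers between modes are fixed. In Theorem 3 the barriers are raised by $Q$ itself, for one fixed objective.

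**Opportunities and Limitations.** The threshold concerns the worst loss in a growth class. An individual loss beyond it can still be well behaved, as Proposition 1 shows. Our sequences are constructed, and we do not claim that mean field Langevin dynamics or variational gradient descent produces them. Test classes that change with $Q$ fall outside Definition 1. The critical constant is shown to be sharp only for the standard Gaussian on the line with growth $(1,0)$. The boundary case $A=r_1$ remains open, as does control by $\mathrm{KGD}_\alpha$ for subcritical losses when $s+1\le\alpha<p$.

## A Proofs of Theoretical Results

### A.1 Preliminary Results

We use two standard facts about $\alpha$-convergence. First, it is metrised on $\mathcal P_\alpha$ by the bounded-Lipschitz distance between the measures $\langle x\rangle^\alpha Q$, and finitely supported distributions are dense. Second, every $\alpha$-convergent sequence satisfies
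$$\lim_{R\to\infty}\limsup_{n}\int_{|x|>R}\langle x\rangle^\alpha\,dQ_n=0, \tag{5}$$
and every sequence satisfying (5) has an $\alpha$-convergent subsequence.

Let $\mathcal H_\alpha$ and $\mathcal H_\ell$ be the RKHSs of $K_\alpha$ and $\ell$. The space $\mathcal H_\alpha$ contains $\langle x\rangle^{\alpha-\beta}\bigl(g(x)+Mx/\langle x\rangle\bigr)$ for every $g\in\mathcal H_\ell^d$ and every matrix $M$. By the reproducing property, its elements satisfy
$$|v(x)|+|\nabla v(x)|\le C\|v\|_{\mathcal H_\alpha}\langle x\rangle^{\alpha-\beta}. \tag{6}$$
The space $\mathcal H_\ell$ contains every real function whose Fourier transform is smooth and compactly supported. It therefore approximates every $C_c^1$ function in the norm $\|g\|_{C^1}=\sup_x(|g|+|\nabla g|)$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge2$. Put $\zeta_R=\zeta(\cdot/R)$.

**Lemma 1 (Coercive test fields).** *Let $u=-\langle x\rangle^{\alpha-\beta-1}x\in\mathcal H_\alpha$. There are $v_R\in\mathcal H_\alpha$, for $R\ge1$, with $|v_R|\le(\zeta_R+1/R)\langle x\rangle^{\alpha-\beta}$, such that every field $b$ obeying the bounds (3) satisfies*
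$$b\cdot u+\nabla\cdot u\ge\tfrac{r_1}2\langle x\rangle^\alpha-C, \tag{7}$$
$$b\cdot v_R+\nabla\cdot v_R\ge(r_1\zeta_R-C/R)\langle x\rangle^\alpha. \tag{8}$$
*The constant $C$ is independent of $R$ and depends on $b$ only through the constants in (3).*

*Proof.* Inequality (7) follows from (3) and $|\nabla\cdot u|\le C\langle x\rangle^{\alpha-\beta-1}$.

Choose $g_R\in\mathcal H_\ell^d$ within $1/R$ of $(1-\zeta_R)x/\langle x\rangle$ in the $C^1$ norm, and set $v_R=u+\langle x\rangle^{\alpha-\beta}g_R$. Then
$$v_R=\zeta_Ru+\langle x\rangle^{\alpha-\beta}e_R,\qquad\|e_R\|_{C^1}\le1/R,$$
which gives the bound on $|v_R|$. For $|x|\ge R$, (3) gives $b\cdot u\ge(r_1-C/R)\langle x\rangle^\alpha$. The divergence of $\zeta_Ru$ and all terms involving $e_R$ are at most $C\langle x\rangle^\alpha/R$ in absolute value. This proves (8). ∎

Call a family of distributions in $\mathcal P_p$ *tame* if the fields $b_Q$ obey the bounds (3) with common constants, which may differ from those of $b_0$.

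**Lemma 2 (Tame sequences).** *Let Assumptions 1 and 2 hold, let $\alpha\ge p$, and let $(Q_n)$ be tame. Then $\mathrm{KGD}_\alpha(Q_n)\to\mathrm{KGD}_\alpha(Q)$ whenever $Q_n\xrightarrow{\alpha}Q$. Moreover, $\mathrm{KGD}_\alpha(Q_n)\to0$ if and only if $Q_n\xrightarrow{\alpha}P$.*

*Proof.* *Continuity.* Suppose that $Q_n\xrightarrow{\alpha}Q$. Then $b_{Q_n}\to b_Q$ locally uniformly, so $b_Q$ also obeys (3). Let $\xi_Q(x)\in\mathcal H_\alpha$ represent $v\mapsto\mathcal T_Qv(x)$. It is continuous in $x$, has norm at most $C\langle x\rangle^\alpha$, and satisfies $\mathrm{KGD}_\alpha(Q)=\|Q(\xi_Q)\|$. The same holds with $Q_n$ in place of $Q$ for large $n$. By (6),
$$\|\xi_{Q_n}(x)-\xi_Q(x)\|\le C\langle x\rangle^{\alpha-\beta}|b_{Q_n}(x)-b_Q(x)|.$$
The right side tends to zero locally uniformly and is at most $C\langle x\rangle^\alpha$. By (5), its $Q_n$-integral tends to zero.

The quantity $\|Q_n(\xi_Q)\|^2$ is the $Q_n\otimes Q_n$-integral of a fixed continuous function bounded by $C\langle x\rangle^\alpha\langle y\rangle^\alpha$. It therefore converges to $\|Q(\xi_Q)\|^2$, which proves the first claim.

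*Zeros.* Let $Q$ be such a limit. If $\mathrm{KGD}_\alpha(Q)=0$, the approximation property of $\mathcal H_\ell$ gives $D_Q(v)=0$ for all $v\in C_c^1$. Taking $v=\varphi/\rho_Q$ yields $\int\rho_Q^{-1}\,\nabla\cdot\varphi\,dQ=0$ for all $C_c^\infty$ fields $\varphi$. Hence $Q/\rho_Q$ is a multiple of Lebesgue measure, and $Q=P$.

Conversely, if $Q=P$, integration by parts gives $D_P((1-\zeta_R)v)=0$ for all $v\in\mathcal H_\alpha$. Letting $R\to\infty$ and using dominated convergence gives $\mathrm{KGD}_\alpha(P)=0$.

*Compactness.* Suppose that $\mathrm{KGD}_\alpha(Q_n)\to0$. By (7), $m_\alpha(Q_n)$ is eventually bounded. Then (8) gives $\limsup_nQ_n(\zeta_R\langle x\rangle^\alpha)\le C/R$, which implies (5). Every subsequence thus has an $\alpha$-convergent subsequence, whose limit is $P$ by the first two steps. ∎

### A.2 Proofs of Theorem 2 and Proposition 3

Since $s<\beta$, the bound (2) has the following consequence:
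$$\text{every family on which }m_p\text{ is bounded is tame.} \tag{9}$$
By Lemma 2, $\mathrm{KGD}_\alpha$ therefore detects $\alpha$-convergence for all $\alpha\ge p$, whatever the value of $p+s$.

*Proof of Theorem 2.* By (9) and Lemma 2, it remains to show that a bound on $\mathrm{KGD}_\alpha(Q)$ gives a bound on $m_p(Q)$. Let $\mathrm{KGD}_\alpha(Q)<\infty$. Then $Q\in\mathcal P_p$, so $b_Q$ obeys (3) with some constants, and (7) shows that $m_\alpha(Q)<\infty$.

Put $\Delta=\beta-p-s\ge0$. By (2) and the bound on $|v_R|$,
$$\begin{aligned}|Q(\nabla_{\mathrm V}\mathcal L(Q)\cdot v_R)|&\le A\,m_p(Q)\int(\zeta_R+R^{-1})\langle x\rangle^{\alpha-p-\Delta}\,dQ\\&\le A(R^{-\Delta}+R^{-1})\,m_p(Q)\,m_{\alpha-p}(Q).\end{aligned}$$
Jensen's inequality gives $m_p\,m_{\alpha-p}\le m_\alpha$. Now apply (8) to $b_0$, and use $Q(\zeta_R\langle x\rangle^\alpha)\ge m_\alpha(Q)-(3R)^\alpha$. We obtain
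$$\|v_R\|_{\mathcal H_\alpha}\mathrm{KGD}_\alpha(Q)\ge\Bigl(r_1-AR^{-\Delta}-\frac{A+C}R\Bigr)m_\alpha(Q)-r_1(3R)^\alpha,$$
where $C$ does not depend on $Q$ or $R$. Under either hypothesis, the bracket is positive for a sufficiently large fixed $R$. This bounds $m_\alpha(Q)$, and hence $m_p(Q)$. ∎

*Proof of Proposition 3.* If the sum tends to zero, or if $Q_n\xrightarrow{\alpha}P$, then $\limsup_n m_p(Q_n)\le B$. The first claim follows from (9) and Lemma 2. For the second, we have $\mathrm{KLD}(P\|Q_0)\le\mathcal J(P)\le\mathcal L(Q_0)$. Apply the Donsker–Varadhan inequality $P(f)\le\mathrm{KLD}(P\|Q_0)+\log Q_0(e^f)$ to $f=\langle x\rangle^p$. ∎

### A.3 Proof of Theorem 3

We first construct the loss. We then show that detection forces a polynomial bound on the relevant components of the test fields. Finally, we construct distributions whose error is small enough to beat any polynomial bound. Constants may depend on $\lambda$ but not on the index $k$.

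#### A.3.1 The Loss

Fix a smooth $h:\mathbb R^d\to[0,1]$, compactly supported in the open unit ball and equal to $1$ for $|x|\le1/2$. Let $e_1$ be the first coordinate vector. For $k\ge1$, put
$$\tau=\min(p,s+1),\qquad R_k=4^{k^2},\qquad y_k=R_ke_1,\qquad W_k=\tfrac14R_k^{\tau-s},\qquad\kappa_k=R_k^{\tau-p}.$$
Thus $W_k\le R_k/4$ and $\kappa_k\le1$. Let $Z_k$ be the set of centres of the cubes of side $1/k$ that tile $[-k,k]^d$. Define
$$\eta_k(x)=2h\Bigl(\frac{x-y_k}{2W_k}\Bigr)-h\Bigl(\frac{x-y_k}{W_k}\Bigr),\qquad\psi_k(x)=\sum_{z\in Z_k}h\bigl(2k(x-z)\bigr),$$
$$\phi_k=R_k^p\,\eta_k-2^{-k}\psi_k .$$
The feature $\phi_k$ consists of a high remote plateau with a well at its centre, together with a grid of shallow wells.

The supports of the $\eta_k$ lie in the disjoint balls $B(y_k,R_k/2)$. Also $0\le\eta_k\le2$, $0\le\psi_k\le1$, $|\nabla^j\psi_k|\le C_jk^j$ and $\kappa_kR_k^p/W_k=4R_k^s$. Hence
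$$\sum_k|\phi_k(x)|\le C\langle x\rangle^p,\qquad\sum_k\kappa_k|\nabla\phi_k(x)|\le C\langle x\rangle^s. \tag{10}$$
On any compact set, the suprema of $|\nabla^j\phi_k|$ are summable in $k$, for every $j$. Each $\psi_m$ vanishes near $\mathbb Z^d$, which contains $0$ and all the $y_k$. So, for all $m$ and $k$,
$$\phi_m(0)=0,\qquad\phi_m(y_k)=R_k^p\,\mathbf 1_{m=k},\qquad\nabla\phi_m(0)=\nabla\phi_m(y_k)=0. \tag{11}$$

Set
$$w(x,y)=\sum_m\kappa_m\bigl(\phi_m(x)-Q_0(\phi_m)\bigr)\bigl(\phi_m(y)-Q_0(\phi_m)\bigr).$$
This kernel is smooth and positive semi-definite. On $\mathcal P_p$ we have
$$\mathcal L(Q)=\frac\lambda2\sum_m\kappa_m\bigl[(Q-Q_0)(\phi_m)\bigr]^2,\qquad\mathcal L'(Q)=\sum_mt_m(Q)\phi_m,$$
where $t_m(Q)=\lambda\kappa_m(Q-Q_0)(\phi_m)$.

By (10), $\mathcal L$ is finite on $\mathcal P_p$ and $|t_m(Q)|\le C\kappa_m m_p(Q)$, which gives growth $(p,s)$. Each $t_m$ is weakly continuous, so dominated convergence in $m$ gives part 2 of Assumption 2.

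The distribution $Q_0$ is stationary because $\mathcal L'(Q_0)=0$. If $Q\in\mathcal P_p$ is stationary, then
$$\mathrm{KLD}(Q\|Q_0)+\mathrm{KLD}(Q_0\|Q)=-(Q-Q_0)(\mathcal L'(Q))=-2\mathcal L(Q)\le0, \tag{12}$$
so $Q=Q_0$. Thus Assumption 2 holds with $P=Q_0$.

#### A.3.2 Detection Limits the Test Fields

**Lemma 3.** *If $\mathrm{GD}_{\mathcal V}$ detects $\alpha$-convergence for this loss, there is a constant $C$ such that $|\nabla\phi_k(x)\cdot v(x)|\le CR_k^{2\alpha}$ for all $k$, all $x$ and all $v\in\mathcal V$.*

*Proof.* Detection implies that $\mathrm{GD}_{\mathcal V}\le1$ on some open ball about $P$, in the metric of Appendix A.1. Choose in this ball a finitely supported $P'$ with an atom at $0$.

Take $\delta>0$ small, and put $\delta_1=\delta\langle x\rangle^{-\alpha}$ and $\delta_2=\delta\langle y_k\rangle^{-\alpha}$. Writing $[x]$ for the point mass at $x$, consider
$$Q_{ij}=P'+i\,\delta_1([x]-[0])+j\,\delta_2([y_k]-[0]),\qquad i,j\in\{0,1\}.$$
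The measure $\langle\cdot\rangle^\alpha(Q_{ij}-P')$ has total variation at most $4\delta$. For a choice of $\delta$ independent of $x$ and $k$, all four measures are therefore probability distributions in the ball. They are finitely supported, so every $v\in\mathcal V$ is admissible and $|D_{Q_{ij}}(v)|\le1$.

The functional
$$D_Q(v)=Q(b_0\cdot v+\nabla\cdot v)-\lambda\sum_m\kappa_m\,(Q-Q_0)(\phi_m)\;Q(\nabla\phi_m\cdot v)$$
is quadratic in $Q$. By (11), its mixed difference is
$$D_{Q_{11}}(v)-D_{Q_{10}}(v)-D_{Q_{01}}(v)+D_{Q_{00}}(v)=-\lambda\delta_1\delta_2R_k^\tau\,\nabla\phi_k(x)\cdot v(x).$$
The left side has absolute value at most $4$. The claim follows because $\langle x\rangle\le CR_k$ on the support of $\phi_k$. ∎

#### A.3.3 Nearly Stationary Distributions

Fix a probability distribution $\mu$. Choose probability weights $(\pi_{k,z})_{z\in Z_k}$ whose discrete distributions converge weakly to $\mu$. Let $k$ be large and write $R=R_k$.

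The *wells* of $\phi_k$ are the balls $U_z=B(z,1/(2k))$, for $z\in Z_k$, and $U_*=B(y_k,W_k)$. On each well $U_j$,
$$\phi_k=\text{constant}-a_jh_j,\qquad a_z=2^{-k},\quad a_*=R^p,$$
where $h_j$ is $h$ rescaled to $U_j$.

By (3), the oscillation of $\log q_0$ is at most $Ck^\beta$ on $U_z$, and at most $C_0R^{\beta+\tau-s}$ on $U_*$. Here $C_0>0$ does not depend on $\lambda$. The mass placed in the remote well will be
$$\varepsilon=\begin{cases}2^{-k}&\text{in part 1},\\ 4C_0/\lambda&\text{in part 2, where we require }\lambda\ge4C_0,\\ R^{-(\alpha+\tau)/2}&\text{in part 3}.\end{cases}$$
Since $2^k=R^{o(1)}$, in each case there is $\vartheta>0$ such that, for large $k$,
$$\tfrac12\lambda\varepsilon\,2^{-k}R^\tau\ge R^{\vartheta}. \tag{13}$$
In particular $\varepsilon R^p\to\infty$. In parts 1 and 2 we also have, for large $k$,
$$\lambda\varepsilon R^{p+\tau}\ge4C_0R^{\beta+\tau-s}. \tag{14}$$
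This is the only place where the threshold is used.

*Self-consistency.* Let $S=[-k,k]^d\cup U_*$. For $m\ne k$, put $B_m=\sup_S|\phi_m|+|Q_0(\phi_m)|$. The function $\eta_m$ vanishes on $S$ unless $R_m\le2\sqrt d\,k$. Together with (10), this gives $\sum_{m\ne k}B_m\le Ck^p$. The set
$$\mathcal C=\bigl\{(t_m):\ \tfrac12\lambda\varepsilon R^\tau\le t_k\le3\lambda\varepsilon R^\tau,\quad|t_m|\le\lambda B_m\text{ for }m\ne k\bigr\}$$
is therefore convex and compact in the space of summable sequences. For $t\in\mathcal C$, let
$$\tilde q_t=q_0\exp\Bigl(-\sum_{m\ne k}t_m\phi_m\Bigr),\qquad\text{so that}\qquad|\log(\tilde q_t/q_0)|\le Ck^{2p}\ \text{ on }S. \tag{15}$$

Let $G_j^t$ be the distribution on $U_j$ with density proportional to $(e^{t_ka_jh_j}-1)\,\tilde q_t$. In part 3, replace $G_*^t$ by the point mass at $y_k$. Define
$$Q^t=(1-\varepsilon)\sum_{z\in Z_k}\pi_{k,z}G_z^t+\varepsilon G_*^t.$$
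Then $\varepsilon R^p-1\le Q^t(\phi_k)\le2\varepsilon R^p$, while $Q_0(\phi_k)$ is bounded in $k$. Also $|t_m(Q^t)|\le\lambda B_m$ for $m\ne k$. For large $k$, the map $t\mapsto(t_m(Q^t))_m$ thus sends $\mathcal C$ into itself.

This map is continuous. Indeed, the unnormalised densities depend continuously on $t$, uniformly on $S$, and coordinatewise convergence in $\mathcal C$ implies norm convergence. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Fix such a $t$, and write $Q_k$, $G_j$ and $\tilde q$ for the associated objects. Then
$$b_{Q_k}=\nabla\log\tilde q-t_k\nabla\phi_k .$$

*Error in one well.* Consider any well, excluding $U_*$ in part 3. Put $H=t_ka_jh_j$, so that $b_{Q_k}=\nabla\log\tilde q+\nabla H$ on $U_j$. For every $C^1$ field $v$, the product rule gives
$$(\mathcal T_{Q_k}v)\,(e^H-1)\tilde q=\nabla\cdot\bigl((e^H-1)\tilde q\,v\bigr)-\tilde q\,\nabla H\cdot v .$$
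The divergence integrates to zero, and $\nabla H=-t_k\nabla\phi_k$ on $U_j$. Moreover, $H=t_ka_j$ on the concentric ball of half the radius. Dividing by the normalising constant of $G_j$, we obtain
$$|G_j(\mathcal T_{Q_k}v)|\le2^d\,t_k\,\frac{\exp(\operatorname{osc}_{U_j}\log\tilde q)}{e^{t_ka_j}-1}\;\sup_{U_j}|\nabla\phi_k\cdot v|.$$

By (13), $t_ka_j\ge R^\vartheta$, which eventually exceeds every power of $k$. By (14), the oscillation of $\log q_0$ on $U_*$ is at most $t_ka_*/2$ in parts 1 and 2. With (15), these facts give $\operatorname{osc}_{U_j}\log\tilde q\le\frac34t_ka_j$ for large $k$, simultaneously for all the wells considered. Hence
$$|G_j(\mathcal T_{Q_k}v)|\le CR^\tau e^{-R^\vartheta/4}\sup_{U_j}|\nabla\phi_k\cdot v|. \tag{16}$$

#### A.3.4 Completion of the Proof

In parts 1 and 2, average (16) over the wells and apply Lemma 3:
$$\mathrm{GD}_{\mathcal V}(Q_k)\le CR_k^{\tau+2\alpha}e^{-R_k^\vartheta/4}\longrightarrow0 .$$
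Each $G_z$ is supported within $1/(2k)$ of $z$, so $\sum_z\pi_{k,z}G_z\to\mu$ weakly. In part 1 we have $\varepsilon\to0$, and therefore $Q_k\to\mu$ weakly. In part 2 a fixed positive mass escapes to infinity, so $Q_k$ does not converge weakly to $P$.

In part 3, let $v$ lie in the unit ball of $\mathcal H_\alpha$. By (6), the supremum in (16) is at most $Ck^\alpha$ on each $U_z$, so the total contribution of these wells vanishes. By (11), $b_{Q_k}(y_k)=b_0(y_k)$. The remote atom thus contributes at most $C\varepsilon R^\alpha=CR^{(\alpha-\tau)/2}\to0$. Again $Q_k\to\mu$ weakly. ∎

For $\mathrm{KGD}_\alpha$ with $\alpha\ge p$, each $Q_k$ may be replaced by a sufficiently accurate empirical distribution on its compact support. This follows from (9) and the continuity in Lemma 2.

### A.4 Proof of Theorem 1

Write $\phi(x)=x+\theta\sin\omega x$. Since $Q_0(\phi)=0$, the calculation (12) shows that $Q_0$ is the unique stationary point. Fix an integer $k\ge2$ with $k>2\nu+1$, taking $k=2$ if $\nu<1/2$.

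*A reference configuration.* We need $u^*\in\mathbb R^n$, with at least $k$ distinct coordinates, whose empirical moments agree with those of $\mathcal N(0,1)$ up to order $k$. For $k=2$ and $n\ge2$, standardise any non-constant vector.

For general $k$, start from the $k$-point Gauss–Hermite rule. It has distinct nodes and positive weights, and it matches these moments. The Jacobian of the first $k$ moments with respect to the nodes is a rescaled Vandermonde matrix, so it is invertible. For all large $n$, round the weights to positive multiples of $1/n$ summing to one. The implicit function theorem then supplies nearby nodes that restore the moments.

For $m=0,\dots,k-1$, define
$$E_m(u)=\frac1n\sum_{i=1}^n\bigl(mu_i^{m-1}-u_i^{m+1}\bigr).$$
The map $E=(E_m)$ is an invertible affine function of the first $k$ empirical moments. Thus $E(u^*)=0$, and its derivative at $u^*$ has rank $k$. Consequently there are a closed ball $\mathcal B\subset\mathbb R^k$ about $0$ and a continuous map $\Gamma:\mathcal B\to\mathbb R^n$ with $E(\Gamma(z))=z$.

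*Rescaling near infinity.* The periodic function
$$F(x)=1+\lambda\phi'(x)=1+\lambda+\lambda\theta\omega\cos\omega x$$
has a zero $y$ with $F'(y)>0$, because $\lambda\theta\omega>1+\lambda$. Let $c\to+\infty$ through $y+(2\pi/\omega)\mathbb N$, and put $\sigma=(cF'(y))^{-1/2}$.

For $u\in\Gamma(\mathcal B)$, let $Q$ be the empirical distribution of the points $x_i=c+\sigma u_i$. Uniformly in $u$, we have $Q(\phi)=c+O(1)$ and
$$\sigma b_Q(x_i)=-\sigma\bigl(x_i+\lambda Q(\phi)\phi'(x_i)\bigr)=-\sigma cF(y+\sigma u_i)+O(\sigma)=-u_i+O(\sigma). \tag{17}$$
Define $E^c_m(u)=\sigma D_Q\bigl(((x-c)/\sigma)^m\bigr)$. By (17), $E^c\to E$ uniformly on $\Gamma(\mathcal B)$. For large $c$, the continuous map $z\mapsto z-E^c(\Gamma(z))$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives $u\in\Gamma(\mathcal B)$ with $E^c(u)=0$. For this configuration, $D_Q$ annihilates every polynomial of degree less than $k$.

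*The discrepancy.* Let $v$ lie in the unit ball of the RKHS. Then $|v^{(k)}|\le Cc^\nu$ on $[c-1,c+1]$. Subtract from $v$ its Taylor polynomial of degree $k-1$ at $c$. At each $x_i$, the remainder is $O(\sigma^kc^\nu)$ and its derivative is $O(\sigma^{k-1}c^\nu)$. Since $|b_Q(x_i)|\le C/\sigma$,
$$\mathrm{KGD}_K(Q)\le C\sigma^{k-1}c^\nu\le C'c^{\nu-(k-1)/2}\longrightarrow0.$$

*Non-attainment.* For the two named families of kernels, the derivative bounds follow by direct differentiation. Given a finitely supported $Q$, take $v\in C_c^1$ with $v=0$ and $v'=1$ at each atom. Then $D_Q(v)=1$, and the approximation property of $\mathcal H_\ell$ gives $\mathrm{KGD}_K(Q)>0$. The discrepancy is continuous in the particle locations, so it is bounded away from zero on bounded sets of configurations. ∎

### A.5 Proof of Proposition 1

Write $\Phi_i=\Phi(z_i,\cdot)$ and $t_i(Q)=\lambda(f_Q(z_i)-y_i)$, so that $\mathcal L'(Q)=\sum_it_i(Q)\Phi_i$. Both $|\Phi_i|$ and $|\nabla\Phi_i|$ are $O(\langle x\rangle)$, which gives the first two parts of Assumption 2. Stationary points correspond to critical points of
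$$t\mapsto\log Q_0\bigl(e^{-\sum_it_i\Phi_i}\bigr)+t\cdot y+\frac{|t|^2}{2\lambda}.$$
This function is strongly convex on $\mathbb R^N$, so there is exactly one.

*Part 1.* Put $t_i^*=\lambda(f(z_i)-y_i)$, and let $G$ have density proportional to $q_0e^{-\sum_it_i^*\Phi_i}$. Finite sums of functions $a\tanh(\omega z+\gamma)$ are uniformly dense in $C[0,1]$ (Cybenko, 1989). Given $\delta\in(0,1)$, choose $J$ such terms, with $a_j\ne0$, for which
$$\Bigl\|f-f_G-\sum_{j=1}^Ja_j\tanh(\omega_j\,\cdot+\gamma_j)\Bigr\|_\infty\le\delta.$$
Let $N_{j,R}$ be the law of $(\omega_j,\gamma_j,a_jR\xi,0)$, where $\xi$ is uniform on $[0,2]$. Set
$$Q=\Bigl(1-\frac JR\Bigr)G+\frac1R\sum_{j=1}^JN_{j,R}.$$
For large $R$ we have $\|f_Q-f\|_\infty\le2\delta$, and hence $|t(Q)-t^*|\le C\delta$.

Fields $v$ in the unit ball of the RKHS are uniformly bounded in $C^1$. Integration by parts gives
$$G(\mathcal T_Qv)=\sum_i\bigl(t_i^*-t_i(Q)\bigr)\,G(\nabla\Phi_i\cdot v),$$
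which is at most $C\delta$ in absolute value, with $C$ independent of $\delta$ and $R$. The divergence terms of the other components contribute $O(J/R)$. Since $|b_Q|\le C_\delta R$ on the support of $N_{j,R}$, their drift terms satisfy
$$\begin{aligned}\sup_v\bigl|R^{-1}N_{j,R}(b_Q\cdot v)\bigr|^2&=R^{-2}\iint\ell(x-x')\,b_Q(x)\cdot b_Q(x')\,dN_{j,R}\,dN_{j,R}\\&\le C_\delta^2\iint|\ell(x-x')|\,dN_{j,R}\,dN_{j,R}.\end{aligned}$$
This tends to zero as $R\to\infty$, because $\ell$ is bounded and vanishes at infinity by the Riemann–Lebesgue lemma.

Letting $\delta\to0$, with $R$ growing fast enough, produces the required sequence. It converges weakly to $G$. For $f=f_P+1$, the density $dG/dP$ is proportional to the non-constant function $e^{-\lambda\sum_i\Phi_i}$, so $G\ne P$.

*Part 2.* Since $\alpha=2$ and $\beta=1$, the field $v=-(0,0,x_3,x_4)$ lies in $\mathcal H_2$. It satisfies
$$\mathcal T_Qv=\frac{x_3^2+x_4^2}{\sigma^2}+\sum_it_i(Q)\Phi_i-2.$$
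For $Q\in\mathcal P_1$ the negative part is integrable, and
$$D_Q(v)\ge|t(Q)|^2/\lambda+t(Q)\cdot y-2.$$
Thus $t(Q_n)$ is eventually bounded if $\mathrm{KGD}_2(Q_n)\to0$. The same holds if $Q_n\xrightarrow{2}P$.

With $r=x_1z_i+x_2$, we have
$$x\cdot\nabla\Phi_i=\Phi_i+x_3\,r\operatorname{sech}^2r=O(|x|).$$
Every family with bounded $t(Q)$ is therefore tame, and Lemma 2 applies. ∎

### A.6 Proof of Proposition 2

Here $b_Q=b_0+\lambda\sum_i\nabla g_i/Q(g_i)$, which gives the first two parts of Assumption 2. Stationary points correspond, through $t_i=\lambda/Q(g_i)$, to critical points of
$$t\mapsto\log Q_0\bigl(e^{\sum_it_ig_i}\bigr)-\lambda\sum_i\log t_i,\qquad t\in(0,\infty)^N.$$
This function is strictly convex. By Jensen's inequality it is at least $\sum_i(t_iQ_0(g_i)-\lambda\log t_i)$, so it has compact sublevel sets and exactly one critical point.

Choose $M\ge0$ with $x\cdot\nabla g_i\le Mg_i$ for all $i$. On a tight family, each $Q(g_i)$ is bounded away from zero. Since $g_i$ is bounded and $|\nabla g_i|\le C\langle x\rangle^\beta$, every tight family is tame. By Lemma 2, it remains to show that $\mathrm{KGD}_\alpha(Q_n)\to0$ implies tightness.

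Because $\alpha\le\beta+1$, we have $\langle x\rangle^{\alpha-\beta-1}\le1$. Applying (7) to $b_0$ therefore gives
$$\mathcal T_Qu\ge\tfrac{r_1}2\langle x\rangle^\alpha-C-\lambda M\sum_i\frac{g_i}{Q(g_i)}.$$
The right side is bounded below, so $u$ is admissible. Integrating against $Q$ yields
$$\tfrac{r_1}2\,m_\alpha(Q)\le C+\lambda MN+\|u\|_{\mathcal H_\alpha}\mathrm{KGD}_\alpha(Q).$$
Since $\alpha>0$, this bound implies tightness. ∎
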